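# Incremental Stability of the Heavy-Ball Flow for Convex Objectives and the Sharp Hölder Threshold 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of a convex objective is non-expansive, so the minimizer it selects is a Lipschitz function of the initial condition. For the Heavy-Ball flow with arbitrary friction, the selected minimizer is known to vary continuously. We ask how smooth the objective must be for this dependence to be Lipschitz, and show that the threshold is a Hessian with Hölder exponent $2/5$. For every convex $C^3$ objective with a minimizer and every friction, we give an explicit Riemannian metric in which the flow is weakly contractive. A continuous metric with this property still exists when the Hessian is locally $\alpha$-Hölder with $\alpha>2/5$, and the endpoint map is then locally Lipschitz. In dimension three, the endpoint map can fail to be Lipschitz at $\alpha=2/5$, and can fail to be Hölder continuous of any order when $\alpha<2/5$. These examples exist as soon as the curvature may exceed the square of the friction.

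**Index Terms:** Heavy-Ball flow, incremental stability, weak contractivity

## I. Introduction

The simplest continuous-time model of optimization with momentum is the Heavy-Ball (HB) flow [2]

$$
\dot x=v,\qquad \dot v=-\gamma v-\nabla f(x),\qquad \gamma>0. \tag{1}
$$

Write $z=(x,v)$ for the state and $\varphi(z,t)$ for the flow. If $f$ is convex and has a minimizer, every trajectory converges [3], [4], and the endpoint map

$$
P(z)=\lim_{t\to\infty}\varphi(z,t)
$$

records which minimizer is selected. For the gradient flow, convexity makes the corresponding map $1$-Lipschitz. For (1), Oliveira, de Oliveira, Sznaier and Sontag [1, Sec. IV-C] proved incremental stability for every convex $C^2$ objective with a minimizer, and deduced that $P$ is continuous. Their distance is $\sup_{t\ge0}\|\varphi(z,t)-\varphi(z',t)\|$, which gives no rate in terms of $\|z-z'\|$. They observe that a Euclidean or Riemannian certificate seems harder to obtain.

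Such a certificate would make $P$ locally Lipschitz. This leads to the question of this paper: *how smooth must a convex objective be for the minimizer selected by HB to depend Lipschitz continuously on the initial state?* Regularity beyond $C^2$ is irrelevant for the gradient flow, and it is irrelevant for (1) on finite time intervals. We show that it decides the matter for (1) on the infinite horizon.

Contraction theory [5], [6] is the natural framework. Constant metrics for (1) have been studied extensively in connection with kinetic Langevin dynamics [7], [8], with sharp conditions for strongly convex objectives in [9]. See also [10] for metrics common to a class of strongly convex costs. For general convex objectives with $\nabla^2f\preceq LI$, this approach needs $L\le\gamma^2$, a threshold also found in the analysis of cocoercive operators [11]. It therefore excludes the low frictions at which momentum is useful. On the negative side, Attia and Koren [12] proved exponential sensitivity to initialization for Nesterov's method, using piecewise quadratic objectives adapted to the size of the perturbation. Discrete HB can also cycle [13]. Neither result concerns the convergent flow (1). To our knowledge, no Lipschitz estimate for $P$ at arbitrary friction was available for general convex objectives, even $C^\infty$ ones.

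Our contributions are the following.

1. For every convex $C^3$ objective with a minimizer and every $\gamma>0$, we construct an explicit weak contraction metric for (1), with a dimension-free overshoot bound (Theorem 1). The construction also covers the Dynamical Inertial Newton (DIN) flow in the parameter range not treated in [1].

2. We prove weak contractivity, and hence local Lipschitz continuity of $P$, whenever $\nabla^2f$ is locally $\alpha$-Hölder with $\alpha>2/5$ (Theorem 2). The main step shows that convexity makes the Hessian vary more slowly along trajectories than its Hölder modulus suggests.

3. For every $L>\gamma^2$ and $\alpha\le2/5$, we construct a convex objective on $\mathbb R^3$ for which both conclusions fail (Theorem 3). In dimensions $n\ge3$, they therefore hold for the whole class exactly when $L\le\gamma^2$ or $\alpha>2/5$.

## II. Preliminaries

### A. The Heavy-Ball Flow for Convex Objectives

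Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and $C^2$, and attains its minimum $f^*$ at some point $x^*$.

We use the norm

$$
\|(\xi,\eta)\|_\gamma^2:=\|\gamma\xi+\eta\|^2+\|\eta\|^2\ \ge\ \tfrac12\gamma^2\|\xi\|^2 \tag{2}
$$

and two standard Lyapunov functions,

$$
E=\tfrac12\|v\|^2+f(x)-f^*,\qquad W=\|(x-x^*,v)\|_\gamma^2+4\big(f(x)-f^*\big).
$$

Along (1),

$$
\dot E=-\gamma\|v\|^2,\qquad
\dot W=-2\gamma\big(\|v\|^2+\langle x-x^*,\nabla f\rangle\big)\le-2\gamma\big(\|v\|^2+f-f^*\big). \tag{3}
$$

The sublevel sets of $W$ are compact, convex and forward invariant. Rescaling time replaces $(\gamma,f)$ by $(1,f/\gamma^2)$, so we may take $\gamma=1$ when convenient.

### B. Weak Contractivity under Riemannian Metrics

The variational equation of (1) is

$$
\dot\xi=\eta,\qquad \dot\eta=-\gamma\eta-H(t)\xi,\qquad H(t)=\nabla^2f(x(t)). \tag{4}
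$$

**Definition 1.** A *weak contraction metric* is a continuous map $M$ from $\mathbb R^{2n}$ to the positive definite matrices such that $(\xi,\eta)^\top M(\varphi(z,t))(\xi,\eta)$ is nonincreasing in $t$, for every $z$ and every solution of (4).

For $M\in C^1$ this is the condition $\dot M+MJ+J^\top M\preceq0$ used in [1], where $J$ is the Jacobian of the vector field. In either case the flow does not increase the $M$-length of curves, so it is non-expansive in the Riemannian distance.

**Lemma 1.** *Under Assumption 1, suppose (1) has a weak contraction metric. Then for every ball in $\mathbb R^{2n}$ there is a constant $c$ such that*

$$
\|\varphi(z,t)-\varphi(z',t)\|\le c\|z-z'\|\qquad\forall t\ge0 \tag{5}
$$

*for all $z,z'$ in that ball. In particular, $P$ is locally Lipschitz.*

*Proof.* Trajectories from the ball stay in a compact set, on which $M$ is bounded above and below. Hence $\partial_z\varphi(z,t)$ is bounded on the ball, uniformly in $t$. Integrate along the segment from $z$ to $z'$. ∎

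**Remark 1** (cf. [7], [8]). Solutions of (4) satisfy

$$
\tfrac{d}{dt}\|(\xi,\eta)\|_\gamma^2=-2\gamma\big(\xi^\top H\xi+\|\eta\|^2\big)-4\eta^\top H\xi .
$$

If $0\preceq H\preceq\gamma^2I$, then $\|H\xi\|^2\le\gamma^2\xi^\top H\xi$ and the right side is nonpositive. Thus a constant metric suffices when $\nabla^2f\preceq\gamma^2I$.

## III. Regularity Above the Threshold

### A. An Explicit Metric for $C^3$ Objectives

For a symmetric matrix $B\succeq0$, define

$$
K(B)=\Big(B+\tfrac{\gamma^2}{16}I\Big)^{1/2}-\tfrac\gamma4I,\qquad
N(B)=\begin{bmatrix}\gamma^2I+2K(B)^2&\gamma I\\ \gamma I&2I\end{bmatrix}.
$$

Then $K\succeq0$ and $K^2+\frac\gamma2K=B$. The quadratic form of $N(B)$ is $\|(\xi,\eta)\|_\gamma^2+2\|K\xi\|^2$.

Block matrices of this shape, with the Hessian in place of $K^2$, appear in entropy estimates for kinetic equations [15]. Using $K^2$ makes the error caused by a varying Hessian *quadratic* in its rate of change, even when the Hessian is singular.

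**Lemma 2.** *Let $H(t)\succeq0$ be continuous, let $B(t)\succeq0$ be $C^1$, and let $(\xi,\eta)$ solve the linear system in (4). Put $V=(\xi,\eta)^\top N(B)(\xi,\eta)$.*

*(a) If $B=H$, then $\dot V\le22\gamma^{-5}\|\dot H\|^2V$.*

*(b) If $\gamma=1$ and $\|B-H\|,\|\dot B\|\le\omega(t)$, then*

$$
\dot V\le-\tfrac12\big(\xi^\top H\xi+\|\eta\|^2\big)+80\,\omega^2\|\xi\|^2 .
$$

*Proof.* The matrices $S_i=K(B_i)+\frac\gamma4I$ satisfy $S_1(S_1-S_2)+(S_1-S_2)S_2=B_1-B_2$. Hence $S_1-S_2=\int_0^\infty e^{-sS_1}(B_1-B_2)e^{-sS_2}\,ds$, and

$$
\|K(B_1)-K(B_2)\|\le\tfrac2\gamma\|B_1-B_2\|.
$$

Write $K=K(B(t))$ and $a=(\xi^\top H\xi)^{1/2}$. Since $K(H)^2\preceq H$, we obtain

$$
\|K\xi\|\le a+\tfrac2\gamma\|B-H\|\|\xi\|,\qquad \|\dot K\|\le\tfrac2\gamma\|\dot B\|.
$$

Differentiating $V$ and using $B-K^2=\frac\gamma2K$ gives

$$
\dot V=-2\gamma(a^2+\|\eta\|^2)-2\gamma\,\eta^\top K\xi-4\eta^\top(H-B)\xi+4\langle K\xi,\dot K\xi\rangle .
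$$

In case (a), maximizing first over $\|\eta\|$ and then over $a$ yields

$$
\dot V\le-\tfrac{3\gamma}2a^2+\tfrac8\gamma a\|\dot H\|\|\xi\|\le\tfrac{32}{3\gamma^3}\|\dot H\|^2\|\xi\|^2,
$$

and (2) gives the claim. In case (b),

$$
\dot V\le-(a^2+\|\eta\|^2)+8\omega\|\xi\|(a+\|\eta\|)+16\omega^2\|\xi\|^2,
$$

and Young's inequality finishes the proof. ∎

For a $C^3$ objective, $\|\dot H\|^2$ is locally bounded by a multiple of $\|v\|^2$, which is the quantity dissipated in (3). We can therefore absorb the error by multiplying the metric by the exponential of a Lyapunov function, a device used in [14] and [1].

Let $\Lambda(r)$ be the maximum of $\|\nabla^3f(x)\|$ over $\|x-x^*\|\le\sqrt{2r}/\gamma$, and put $\psi(r)=11\gamma^{-6}\int_0^r\Lambda(s)^2ds$.

**Theorem 1.** *Suppose $f$ satisfies Assumption 1 and is $C^3$. For every $\gamma>0$,*

$$
M(z)=e^{\psi(W(z))}\,N\big(\nabla^2f(x)\big)
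$$

*is a $C^1$ weak contraction metric for (1), uniformly bounded below by $N(0)\succ0$. If moreover $\nabla^2f\preceq LI$ and $\|\nabla^3f\|\le\Lambda_0$ everywhere, then for all $t\ge0$,*

$$
\|\varphi(z,t)-\varphi(z',t)\|_\gamma\le\sqrt{1+\frac{4L}{\gamma^2}}\;\exp\!\Big(\frac{11\Lambda_0^2}{\gamma^6}\max\{E(z),E(z')\}\Big)\|z-z'\|_\gamma . \tag{6}
$$

*Proof.* By (2), $\|\dot H\|\le\Lambda(W)\|v\|$. By (3),

$$
\tfrac{d}{dt}\psi(W)\le-22\gamma^{-5}\Lambda(W)^2\|v\|^2 .
$$

Lemma 2(a) then shows that $e^{\psi(W)}V$ is nonincreasing.

Under the global bounds, the same argument applies to $\exp(22\Lambda_0^2E/\gamma^6)V$. Also, $N(0)\preceq N(\nabla^2f)\preceq(1+4L/\gamma^2)N(0)$. Since $E$ is nonnegative and convex, integrating the resulting bound on $\partial_z\varphi$ along the segment from $z$ to $z'$ gives (6). ∎

### B. Application to the Dynamical Inertial Newton Flow

The DIN equation [18] is $\ddot x+\gamma\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0$. For convex objectives, its incremental stability is proved in [1] when $\gamma\beta>1$, where it can be written as a gradient system. Our metric covers the remaining range.

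**Proposition 1.** *Suppose $f$ satisfies Assumption 1 and is $C^3$, and let $\gamma,\beta>0$ with $\gamma\beta\le1$. In the coordinates $(x,\dot x+\beta\nabla f(x))$, DIN has a $C^1$ weak contraction metric that is uniformly bounded below.*

The proof, a variant of the computation above, is in Appendix A.

### C. Objectives with a Hölder Continuous Hessian

If $f$ is not $C^3$, then $H(t)$ need not be differentiable, so we average it along the flow. With $x(\cdot)$ denoting the trajectory from $z$, set

$$
B(z)=\int_0^1\nabla^2f(x(h))\,dh,\qquad
\omega(z)=\max_{0\le h\le1}\big\|\nabla^2f(x(h))-\nabla^2f(x(0))\big\|. \tag{7}
$$

**Theorem 2.** *Suppose $f$ satisfies Assumption 1 and $\nabla^2f$ is locally $\alpha$-Hölder for some $\alpha>2/5$. For every $\gamma>0$, (1) has a weak contraction metric that is uniformly bounded below. Hence (5) holds on every ball, and $P$ is locally Lipschitz. For $\gamma=1$, one can take*

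$$
M(z)=e^{160\,U(z)}N(B(z)),\qquad U(z)=\int_0^\infty\omega(\varphi(z,t))^2\,dt .
$$

The proof is in Appendix B. Its task is to show that $U$ is finite and continuous, and the following heuristic explains the exponent.

On the slowest trajectories, the speed and the curvature in the direction of motion are both roughly $1/t$. Hölder continuity alone gives $\omega\lesssim t^{-\alpha}$, which would require $\alpha>1/2$. Convexity gives more. The second difference of $f$ over one unit of time is about $t^{-3}$, and it remains nonnegative when its three points are translated together. A nonnegative function with an $\alpha$-Hölder Hessian and value $t^{-3}$ has Hessian at least $-Ct^{-3\alpha/(2+\alpha)}I$ at that point. This leads to $\omega\lesssim t^{-3\alpha/(2+\alpha)}$, which is square integrable exactly when $\alpha>2/5$.

## IV. Regularity At and Below the Threshold

### A. Failure of Lipschitz Dependence

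**Theorem 3.** *Let $\gamma>0$, $L>\gamma^2$ and $0<\alpha\le2/5$. There is a coercive $f\in C^2(\mathbb R^3)$, smooth away from one point, with $0\preceq\nabla^2f\preceq LI$ and $\nabla^2f$ globally $\alpha$-Hölder, and there are states $z_j\to\bar z$, such that*

$$
\frac{\|P(z_j)-P(\bar z)\|}{\|z_j-\bar z\|}\to\infty .
$$

*If $\alpha<2/5$, one can arrange that, for some $k>0$ and all large $j$,*

$$
\|P(z_j)-P(\bar z)\|\ge\big|\log\|z_j-\bar z\|\big|^{-k}.
$$

By Lemma 1, these flows have no weak contraction metric. They are incrementally stable by [1], but they are not non-expansive in any distance that is Lipschitz equivalent to the Euclidean one on compact sets.

Combining Remark 1 with Theorems 2 and 3, and adding variables on which $f$ does not depend, gives the classification.

**Corollary 1.** *Fix $n\ge3$, $\gamma,L>0$ and $\alpha\in(0,1]$. Consider all objectives on $\mathbb R^n$ that satisfy Assumption 1 and have a locally $\alpha$-Hölder Hessian bounded by $LI$. The following are equivalent:*

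1. *HB has a weak contraction metric for each of these objectives.*
2. *The endpoint map is locally Lipschitz for each of these objectives.*
3. *Either $L\le\gamma^2$ or $\alpha>2/5$.*

### B. Example of an Objective Satisfying Theorem 3

We describe the objective here and verify its properties in Appendix C. Take $\gamma=1$. It suffices to treat $\alpha\in[1/3,2/5]$, since a bounded Hölder function is Hölder with every smaller exponent. Fix $\lambda\in(1,L)$ and a frequency $\nu>0$ with $\nu^2<\lambda-1$. Write $x=(y,w)$ with $w=(w_1,w_2)$.

*A slow trajectory.* The reference solution will be $(\bar y(t),0)$, where $\bar y(t)=2(\log t)^{-1/2}$. In defining the objective, we regard functions of $t$ as functions of $y>0$ through $t=e^{4/y^2}$. Put

$$
\ell=\log t,\qquad u=-\dot{\bar y}=t^{-1}\ell^{-3/2},\qquad m=t^{-5/4}.
$$

Define $F$ by $F(0)=0$ and $F'(y)=u+\dot u$, and set $F=m=0$ for $y\le0$. Then $\ddot{\bar y}+\dot{\bar y}+F'(\bar y)=0$. Near the origin, the base objective is

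$$
f_0(y,w)=F(y)+\tfrac12m(y)w_1^2+\tfrac12\lambda w_2^2 . \tag{8}
$$

Thus $w_1$ is a nearly flat direction and $w_2$ is a stiff one.

*An oscillating Hessian.* We make the stiff direction oscillate inside a thin tube around the $y$-axis. The radius of the tube and the amplitude of the oscillation are

$$
\rho=(t\ell)^{-3/(2+\alpha)},\qquad A=\rho^\alpha,\qquad\text{so that}\quad A\rho^2=u^2/t. \tag{9}
$$

The perturbation acts on windows $[t_j,t_j']$, where $t_0<t_1<t_1'<t_2<\cdots$ and $t_j'\ge16t_j$. For each window, choose two smooth cutoffs with values in $[0,1]$:

- $\tilde\chi_j$ is supported in $[t_j,t_j']$ and equals $1$ on $[2t_j,t_j'/2]$;
- $\chi_j$ is supported in $[2t_j,t_j'/2]$ and equals $1$ on $[4t_j,t_j'/4]$.

We require their $i$th derivatives to be $O(t^{-i})$ for $i\le3$, uniformly in $j$. Let $\Phi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on the unit disc and supported in the disc of radius $2$. Let $G(w)=(1+\|w\|^4)^{1/4}-1$. For a small $\varepsilon>0$, set $\theta_j=\varepsilon\chi_jA\sin\nu t$ and

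$$
g_j=\lambda\,\Phi(w/\rho)\Big(\theta_jw_1w_2+\tfrac12\theta_j^2w_1^2\Big)+\tilde\chi_jA\rho^2\,G(w/\rho)\,\Phi(w/y). \tag{10}
$$

The objective is $f=f_0+\sum_jg_j$.

Near the axis, the first term of (10) turns $\frac\lambda2w_2^2$ into $\frac\lambda2(w_2+\theta_jw_1)^2$. The second term restores convexity without changing the Hessian on the axis. Since $\nu^2<\lambda-1$, the oscillation amplifies displacements in $w_1$ at a rate proportional to $A^2$. The integral of $A^2$ diverges exactly when $\alpha\le2/5$.

## V. Conclusion

We determined how much smoothness makes the Heavy-Ball flow of a convex objective weakly contractive at every friction. A Hessian that is Hölder with exponent above $2/5$ suffices, and for $C^3$ objectives the metric has a closed form. At exponent $2/5$ the selected minimizer need not depend Lipschitz continuously on the initial state, and below it the dependence need not be Hölder. We have not determined the threshold in dimensions one and two, or whether the metric of Theorem 2 can be chosen $C^1$.

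## VI. Appendix

### A. Proof of Proposition 1

Put $\tilde v=\dot x+\beta\nabla f$ and $b=1-\gamma\beta\in[0,1)$. The system and its variational equation are

$$
\dot x=\tilde v-\beta\nabla f,\quad \dot{\tilde v}=-\gamma\tilde v-b\nabla f,
\qquad\quad
\dot\xi=\eta-\beta H\xi,\quad \dot\eta=-\gamma\eta-bH\xi .
$$

With $K=K(H)$, let $V=\|(\xi,\eta)\|_\gamma^2+(1+b)\|K\xi\|^2$. Then

$$
\dot V=-2\gamma\big(\xi^\top H\xi+\|\eta\|^2\big)+(1+b)\big(-\gamma\eta^\top K\xi+2\langle K\xi,\dot K\xi\rangle-2\beta\,\xi^\top K^2H\xi\big).
$$

Since $K^2H\succeq0$ and $1+b\le2$, the proof of Lemma 2(a) gives $\dot V\le22\gamma^{-5}\|\dot H\|^2V$.

The function $\tilde W=\|(x-x^*,\tilde v)\|_\gamma^2+2(1+b)(f-f^*)$ satisfies

$$
\dot{\tilde W}=-2\gamma\langle x-x^*,\nabla f\rangle-2\gamma\|\tilde v\|^2-2(1+b)\beta\|\nabla f\|^2\le-\gamma\|\dot x\|^2,
$$

where we used $\beta\ge\gamma\beta^2$. Since $\|\dot H\|\le\Lambda(\tilde W)\|\dot x\|$, the quantity $e^{2\psi(\tilde W)}V$ is nonincreasing. ∎

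### B. Proof of Theorem 2

Take $\gamma=1$. Lowering $\alpha$ if necessary, assume $2/5<\alpha\le1/2$, so that

$$
p:=\frac{2+\alpha}{\alpha}\in[5,6).
$$

Fix a sublevel set $\Omega$ of $W$. Constants $C$ depend only on $f$, $\alpha$ and $\Omega$. Along a trajectory in $\Omega$, write $B(t)$ and $\omega(t)$ for the functions (7) evaluated at $\varphi(z,t)$, and put

$$
q(t)=v^\top Hv+\|\dot v\|^2 .
$$

We first prove three lemmas.

**Lemma 3.** $\displaystyle\int_0^\infty(1+t)\big(\|v\|^2+\|\dot v\|^2\big)\,dt\le C.$

*Proof.* By (3), $\int_0^\infty E\le W(z)/2$. The identity $\frac{d}{dt}[(1+t)E]=E-(1+t)\|v\|^2$ then bounds both $(1+t)E$ and $\int(1+t)\|v\|^2$.

For a small fixed $s>0$, we have $f^*\le f(x-s\nabla f)\le f(x)-\frac s2\|\nabla f\|^2$ on $\Omega$. Therefore $D=\frac12\|v\|^2+\langle v,\nabla f\rangle$ satisfies $|D|\le CE$. Moreover,

$$
\dot D=v^\top Hv-\|\dot v\|^2 .
$$

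Multiplying by $1+t$ and integrating by parts bounds $\int(1+t)\|\dot v\|^2$. ∎

The next lemma is the gain from convexity. Its first step is an interpolation inequality for nonnegative functions, in the spirit of [16].

**Lemma 4.** *For $0<h\le t$,*

$$
H(t+h)+H(t-h)-2H(t)\succeq-C\Big((1+h)^3\int_{t-h}^{t+h}q\Big)^{1/p}I .
$$

*Proof.* Let $x_\pm=x(t\pm h)$ and $x_0=(x_++x_-)/2$, and put

$$
\Delta=\langle\nabla f(x_+)-\nabla f(x_-),x_+-x_-\rangle .
$$

By convexity, the function

$$
g(d)=f(x_++d)+f(x_-+d)-2f(x_0+d)
$$

is nonnegative, and $g(0)\le\Delta/2$. For a unit vector $e$ and bounded $r>0$, Taylor's formula gives

$$
0\le g(re)+g(-re)\le\Delta+r^2e^\top\nabla^2g(0)e+Cr^{2+\alpha}.
$$

Take $r=\Delta^{1/(2+\alpha)}$, which is bounded on $\Omega$, or let $r\to0$ if $\Delta=0$. This yields

$$
H(t+h)+H(t-h)-2\nabla^2f(x_0)\succeq-C\Delta^{1/p}I . \tag{11}
$$

Let $Q=\int_{t-h}^{t+h}q$. For $s,s'\in[t-h,t+h]$ we have $\|v(s)-v(s')\|\le\sqrt{2hQ}$. Also $\|Hv\|^2\le Cq$, because $0\preceq H\preceq CI$. Hence

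$$
\Delta=\iint\langle H(s)v(s),v(s')\rangle\,ds\,ds'\le2hQ+2h\sqrt{2hQ}\int\|Hv\|\le C(1+h)^2Q,
$$

where all integrals are over $[t-h,t+h]$.

Finally, $x_0-x(t)=\frac12\int_0^h\big(v(t+s)-v(t-s)\big)\,ds$, so $\|x_0-x(t)\|^2\le h^3Q$. Since $2/p\le\alpha$, it follows that $\|\nabla^2f(x_0)-H(t)\|\le C(h^3Q)^{1/p}$. Substitute these two bounds in (11). ∎

**Lemma 5.** *Let $R\ge1$ and $\tau(t)=\min\{1+t,R\}$. With $C$ independent of $R$,*

$$
\int_0^\infty\tau^2\omega^p\le C+C\int_0^\infty\tau^2q .
$$

*Proof.* Since $\omega$ is bounded, it suffices to consider $t\ge4$. Let $J$ be the largest integer with $2^J\le t/2$. For $1\le j\le J$, let $q_j(t)$ be the average of $q$ over $[t-2^j,t+2^j]$.

Fix $h\in(0,1]$, and let $(s,k)$ be either $(t,h)$ or $(t+h,-h)$. Lemma 4 at the three times $s$, $s+2^{j-1}k$ and $s+2^jk$ gives

$$
H(s+2^{j-1}k)-H(s)\preceq\tfrac12\big(H(s+2^jk)-H(s)\big)+C\big(2^{4j}q_j(t)\big)^{1/p}I .
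$$

Iterate over $j=1,\dots,J$ and use the boundedness of $H$. The two choices of $(s,k)$ bound $H(t+h)-H(t)$ from above and from below. Since $1-4/p\ge1/5$,

$$
\omega(t)\le\frac Ct+C\sum_{j=1}^J2^{-j/5}q_j(t)^{1/p}.
$$

By Jensen's inequality,

$$
\omega(t)^p\le Ct^{-p}+C\sum_{j=1}^J2^{-j/5}q_j(t).
$$

Each averaging interval consists of times $s'\ge t/2$, for which $\tau(t)\le2\tau(s')$. Multiply by $\tau(t)^2$, integrate, and apply Fubini's theorem. ∎

*Proof of Theorem 2.* We have $\|B-H\|\le\omega$ and $\|\dot B\|=\|H(t+1)-H(t)\|\le\omega$. The pair $(v,\dot v)$ is itself a solution of (4). For this solution, Lemma 2(b) gives

$$
\dot V\le-\tfrac12q+80\,\omega^2\|v\|^2,\qquad \tfrac12\|v\|^2\le V\le C\big(\|v\|^2+\|\dot v\|^2\big).
$$

Put $X=\int_0^\infty\tau^2q$ and $Y=\sup_t\tau\|v\|$. Both are finite, by Lemma 3 and the boundedness of $\tau$. Multiply the differential inequality by $\tau^2$ and integrate. Since $\frac{d}{dt}\tau^2\le2(1+t)$, Lemma 3 yields

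$$
X+Y^2\le C+C\int_0^\infty\tau^2\omega^2\|v\|^2 . \tag{12}
$$

Let $\kappa=4/(p-2)\in(1,4/3]$. For any $\epsilon>0$, Young's inequality gives

$$
\omega^2\|v\|^2\le\epsilon\,\omega^p+C_\epsilon\|v\|^{2+\kappa}.
$$

Since $\tau\ge1$ and $\kappa>1$, Lemma 3 also gives

$$
\int\tau^2\|v\|^{2+\kappa}\le Y^\kappa\int\tau\|v\|^2\le CY^\kappa .
$$

For small $\epsilon$, Lemma 5 turns (12) into

$$
X+Y^2\le C+\tfrac12X+CY^\kappa .
$$

As $\kappa<2$, both $X$ and $Y$ are bounded independently of $R$. Letting $R\to\infty$ in Lemma 5 gives $\int_0^\infty(1+t)^2\omega^p\le C$. By Hölder's inequality,

$$
\int_T^\infty\omega^2\le C\Big(\int_T^\infty(1+t)^{-\kappa}dt\Big)^{1-2/p}\le C(1+T)^{-(6-p)/p}.
$$

The integral defining $U$ thus converges uniformly on $\Omega$. Since $\Omega$ was arbitrary, $U$ is continuous on $\mathbb R^{2n}$, and its derivative along the flow is $-\omega^2$.

For an arbitrary solution of (4), Lemma 2(b) and (2) give $\dot V\le160\,\omega^2V$. Hence $e^{160U}V$ is nonincreasing. Finally, $M$ is continuous and $M\succeq N(0)$. ∎

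### C. Proof of Theorem 3

We use the notation of Section IV-B. Constants $c,C>0$ and asymptotic estimates are uniform in the choice of windows. We first fix $f_0$, then $\varepsilon$, and then a large $t_0$.

For $\alpha\in[1/3,2/5]$, the amplitude $A$ is a power of $t\ell$ with exponent in $[-1/2,-3/7]$. The radius $\rho$ is such a power with exponent in $[-9/7,-5/4]$. Consequently, for large $t$,

$$
\rho\le u,\qquad A/\rho\le t,\qquad A\rho\ell^3=o(m),\qquad \max\{A^3,A/t\}\le m\le A^2 . \tag{13}
$$

We also use $\partial_y=-u^{-1}\partial_t=-\ell^{3/2}\,t\partial_t$.

**Lemma 6.** *There is a smooth coercive function $f_0=F_0(y,w_1)+\frac\lambda2w_2^2$, with $0\preceq\nabla^2F_0\preceq I$, that agrees with (8) near the origin. For $y>0$ near the origin,*

$$
\nabla^2F_0\succeq\tfrac12\operatorname{diag}(1/t,\,m),\qquad F\ge m. \tag{14}
$$

*Proof.* The functions $F$ and $m$ are smooth, and all their derivatives vanish at $y=0$. As $y\downarrow0$,

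$$
F''=-\frac{\dot u+\ddot u}{u}\sim\frac1t,\qquad F\sim\frac1{t\ell^3},\qquad m'=O(m\ell^{3/2}),\qquad m''=O(m\ell^3).
$$

Thus $m''=o(1/t)$ and $(m')^2=o(m/t)$. It follows that $F_1=F+\frac12mw_1^2$ is convex near the origin of $\mathbb R^2$, and that (14) holds with $F_1$ in place of $F_0$.

Choose a smooth convex radial function $\Psi$ on $\mathbb R^2$ that vanishes on the closed unit disc and satisfies $0\prec\nabla^2\Psi\preceq\frac12I$ outside it. Put

$$
F_0=\Phi\big(\cdot/(2r_0)\big)F_1+r_0^2\,\Psi(\cdot/r_0).
$$

The Hessian of the first term tends uniformly to zero as $r_0\to0$. It can fail to be positive semidefinite only on the annulus with radii $2r_0$ and $4r_0$, where the Hessian of the second term is at least $cI$. Any sufficiently small $r_0$ therefore works. ∎

Each $g_j$ is supported in the ball of radius $3\bar y(t_j)$ about the origin. We take $t_0$ so large that (8) and (14) apply on the ball of radius $3\bar y(t_0)$.

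**Lemma 7.** *For small $\varepsilon$ and large $t_0$, and for any finite or infinite sequence of windows, $f=f_0+\sum_jg_j$ is $C^2$, satisfies $0\preceq\nabla^2f\preceq LI$, and has a globally $\alpha$-Hölder Hessian.*

*Proof.* Fix one window, drop its index, and call the two terms of (10) $g^{(1)}$ and $g^{(2)}$. Put $r=\|w\|/\rho$.

*The first term.* It is supported in $r\le2$. We have $|\partial_y^i\theta|\le C\varepsilon Au^{-i}$ for $i\le3$, and the derivatives of $\Phi(w/\rho)$ vanish for $r<1$. Using (9), for $r\le2$,

$$
|\partial_y^2g^{(1)}|\le\frac{C\varepsilon A\rho^2}{u^2}=\frac{C\varepsilon}t,\qquad
\|\partial_y\nabla_wg^{(1)}\|\le\frac{C\varepsilon A\|w\|}{u}=C\varepsilon r\sqrt{A/t},
$$

$$
\nabla_w^2g^{(1)}=\lambda\begin{bmatrix}\theta^2&\theta\\ \theta&0\end{bmatrix}+O(\varepsilon Ar^2).
$$

*The second term.* At radius $r$, the eigenvalues of $\nabla^2G$ are $3r^2(1+r^4)^{-7/4}$ and $r^2(1+r^4)^{-3/4}$. Hence $G$ is convex, and $\nabla^2G\succeq cr^2I$ for $r\le2$. Also $\|\nabla^kG\|\le C(1+r)^{1-k}$ for $k\le3$, which gives

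$$
\big\|\partial_y^i\nabla_w^k\big(\tilde\chi A\rho^2G(w/\rho)\big)\big\|\le C\ell^{3i/2}A\rho\,(\rho+\|w\|)^{1-k},\qquad i+k\le3 .
$$

The derivatives of $\Phi(w/y)$ of order $i\ge1$ are $O(\ell^{i/2})$, and they are supported in $y\le\|w\|\le2y$. Therefore

$$
\nabla^2g^{(2)}=\operatorname{diag}\big(0,\ \tilde\chi A\,\Phi(w/y)\,(\nabla^2G)(w/\rho)\big)+O(A\rho\ell^3),
$$

and the error is $o(m)$ by (13).

*Convexity.* On the support of $g^{(1)}$ we have $\tilde\chi=\Phi(w/y)=1$. There, the quadratic form of $\nabla^2f$ in a direction $(d_0,d)$, with $d=(d_1,d_2)$, is at least

$$
\Big(\tfrac12-C\varepsilon\Big)\frac{d_0^2}t+(c-C\varepsilon)Ar^2\|d\|^2+\frac m2d_1^2+\lambda(d_2+\theta d_1)^2-o(m)\big(d_0^2+\|d\|^2\big).
$$

Fix $\varepsilon$ with $C\varepsilon\le\min\{c,1/4\}$. Since $m\le1/t$ and $\|d\|^2\le3\big(d_1^2+(d_2+\theta d_1)^2\big)$, this expression is nonnegative for large $t_0$.

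On the rest of the support of $g$, we have $\nabla^2g\succeq-o(m)I$, while $\nabla^2f_0\succeq\frac m2I$. Hence $\nabla^2f\succeq0$ there as well.

*Regularity.* Since $\rho\le u$, the derivative estimates above give

$$
\|\nabla^2g\|\le C\rho^\alpha,\qquad \|\nabla^3g\|\le C\rho^{\alpha-1}. \tag{15}
$$

The $g_j$ have disjoint supports that can accumulate only at the origin. Their sum, and its first two derivatives, tend to zero there. The sum is thus $C^2$, and it is smooth away from the origin. Moreover, $\nabla^2f\preceq(\lambda+CA(t_0))I\preceq LI$ for large $t_0$.

Extend $\rho$ by zero for $y\le0$ and by a constant for $y\ge\bar y(t_0)$. It is then nondecreasing and $\frac12$-Lipschitz. Consider two points with first coordinates $y\ge y'$. If their distance is at least $\rho(y)$, the first bound in (15) gives the $\alpha$-Hölder estimate for $\sum_j\nabla^2g_j$. Otherwise $\rho\ge\rho(y)/2$ on the segment joining them, and the second bound gives it. Finally, $\Psi$ in Lemma 6 can be taken with bounded third derivatives, so that $\nabla^2f_0$ is bounded and Lipschitz. ∎

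Let $a=\varepsilon A\sum_j\chi_j$, $\theta=a\sin\nu t$ and $\mathcal I(t)=\int_{t_0}^ta^2$. Each $\nabla g_j$ vanishes on the $y$-axis, so $(\bar y(t),0)$ remains a solution for $t\ge t_0$. Along it,

$$
\nabla_w^2f=Q_0(t)+\operatorname{diag}(m,0),\qquad Q_0=\lambda\begin{bmatrix}\theta^2&\theta\\ \theta&1\end{bmatrix}. \tag{16}
$$

The growth produced by $Q_0$ is computed by a change of variables of the kind used in asymptotic integration [17].

**Lemma 8.** *Let*

$$
\mu=\frac{\lambda\nu^2(\lambda-1-\nu^2)}{2\big((\lambda-\nu^2)^2+\nu^2\big)}>0,
$$

*and let $t_0$ be large. Suppose that $w(t_0)=(\delta,0)$ with $\delta>0$, that $\dot w(t_0)=0$, and that*

$$
\|\ddot w+\dot w+Q_0w\|\le2m\|w\|
$$

*on an interval starting at $t_0$. On that interval, $s=w_1+\dot w_1$ satisfies*

$$
c\,\delta e^{\mu\mathcal I(t)}\le s(t)\le C\delta e^{\mu\mathcal I(t)},\qquad \|w\|\le Cs,\qquad \|\dot w\|\le s/4 .
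$$

*Proof.* Let $h$ be the periodic solution of $\ddot h+\dot h+\lambda h=-\lambda\sin\nu t$. The periodic function $b=-\lambda(h+\sin\nu t)\sin\nu t$ has mean

$$
-\frac\lambda2\operatorname{Re}\Big(1-\frac{\lambda}{\lambda-\nu^2+i\nu}\Big)=\mu .
$$

Set $Z=(\dot w_1,\ w_2-ahs,\ \dot w_2-a\dot hs)$. Then $Z(t_0)=0$, and

$$
w_2+\theta w_1=a(h+\sin\nu t)s+Z_2-\theta Z_1 .
$$

Substituting in the equation for $w$, and using $|\dot a|\le CA/t$ and (13), gives

$$
\dot s=a^2b\,s+O\big(m|s|+A\|Z\|\big), \tag{17}
$$

$$
\dot Z=(-Z_1,\ Z_3,\ -\lambda Z_2-Z_3)+O\big(A^2|s|+A\|Z\|\big).
$$

The linear part of the second equation is Hurwitz. In a suitable inner-product norm $|\cdot|$, and for large $t_0$, the upper right derivative therefore satisfies $D^+|Z|\le-c_1|Z|+C_1A^2|s|$.

Consider the ratio $\zeta=|Z|/(A^2s)$, which starts at zero. As long as $s>0$ and $\zeta\le4C_1/c_1$, the logarithmic derivative of $A^2s$ is $O(1/t+A^2)$. For large $t_0$ this gives $D^+\zeta\le-\frac12c_1\zeta+C_1$. Hence $\zeta$ never reaches $4C_1/c_1$, and $s$ stays positive.

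Thus $\|Z\|\le CA^2s$, which gives the bounds on $w$ and $\dot w$. Since $A^3\le m$, (17) becomes

$$
\tfrac{d}{dt}\log s=a^2b+O(m).
$$

The function $m$ is integrable. The integral of $a^2(b-\mu)$ is bounded, by integration by parts, because $b-\mu$ has a bounded primitive and $|\frac{d}{dt}a^2|\le CA^2/t$. Therefore $\log(s/\delta)=\mu\mathcal I+O(1)$. ∎

*Proof of Theorem 3.* We start all trajectories at time $t_0$. Let $\bar z$ be the state of the reference solution at that time, so that $P(\bar z)=0$. As in [12], the objective is built inductively, in such a way that each modification leaves the previously chosen trajectories unchanged.

Suppose the first $j-1$ windows and $t_j$ have been chosen. Let $t_j'$ be large, and put

$$
f_j=f_0+\sum_{i\le j}g_i,\qquad T=T_j=(t_j')^9,\qquad \delta_j=T^{-5}e^{-\mu\mathcal I(T)},
$$

where $\mathcal I$ is computed from these $j$ windows. Let $z_j$ be $\bar z$ displaced by $\delta_j$ in the coordinate $w_1$. We follow its trajectory $(y(t),w(t))$ for the objective $f_j$.

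*Step 1: growth up to time $T$.* Consider the maximal initial subinterval of $[t_0,T]$ on which $\|w\|\le T^{-4}$. The difference $e=y-\bar y$ solves

$$
\ddot e+\dot e+H_0(t)e=O(\|w\|),
$$

with zero initial data. Here $H_0(t)\in[0,1]$ is an average of $\partial_y^2F_0$ along the axis. By Remark 1 and variation of constants, $|e|+|\dot e|\le CT^{-3}$.

By (13) and (15), $\|\nabla^3f_j\|\le Ct_j'\le CT$. Since $\nabla_wf_j(y,0)=0$,

$$
\big\|\nabla_wf_j(y,w)-\nabla_w^2f_j(\bar y(t),0)\,w\big\|\le CT^{-2}\|w\|\le t^{-5/4}\|w\|
$$

for large $T$. By (16), Lemma 8 applies and gives $\|w\|\le CT^{-5}<T^{-4}$. The subinterval is therefore all of $[t_0,T]$, and

$$
s(T)\ge cT^{-5},\qquad |\dot w_1(T)|\le s(T)/4 .
$$

*Step 2: the displacement persists.* At time $T$, the state is within $O(T^{-3})$ of the reference state. Taking $x^*=0$, we thus have $W=(1+o(1))\bar y(T)^2$ at that time, as $T\to\infty$. By (2) and (3), for all $t\ge T$,

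$$
\|x(t)\|\le2\bar y(T)<3\bar y(T)=\bar y(t_j').
$$

The trajectory never returns to the supports of $g_1,\dots,g_j$. Hence, for $t\ge T$,

$$
\dot s=-m(y(t))\,w_1,\qquad \ddot w_1=-\dot w_1-m(y(t))\,w_1 .
$$

By (14) and (3),

$$
\int_T^\infty m(y(t))\,dt\le\int_T^\infty f_j(x(t))\,dt\le\bar y(T)^2=o(1).
$$

Grönwall's inequality gives $|s|+|\dot w_1|\le2s(T)$ on $[T,\infty)$. It follows that $|s(t)-s(T)|=o(s(T))$ and $|\dot w_1(t)|\le(\frac14+o(1))s(T)$, uniformly in $t\ge T$. Therefore

$$
w_1(t)\ge\tfrac12s(T)\ge cT^{-5}\qquad\forall t\ge T. \tag{18}
$$

*Step 3: choice of the windows.* The position $x(t)$ stays a positive distance from the origin, because $y\ge\bar y(T)/2$ up to time $T$ and (18) holds afterwards. Choose $t_{j+1}>T$ so that $3\bar y(t_{j+1})$ is smaller than this distance. No later $g_i$ affects this trajectory, so it is also a trajectory for the final objective $f$. By Lemma 7, $f$ has the required convexity and regularity, and

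$$
\|P(z_j)-P(\bar z)\|\ge cT_j^{-5},\qquad \|z_j-\bar z\|=T_j^{-5}e^{-\mu\mathcal I(T_j)}. \tag{19}
$$

It remains to use the freedom in $t_j'$. We have

$$
\mathcal I(T_j)\ge\varepsilon^2\int_{4t_j}^{t_j'/4}(t\log t)^{-6\alpha/(2+\alpha)}\,dt .
$$

For $\alpha\le2/5$, the exponent $6\alpha/(2+\alpha)$ is at most $1$, so the integral diverges as $t_j'\to\infty$. Taking $t_j'$ so large that $\mathcal I(T_j)\ge j$ proves the first assertion.

For $\alpha<2/5$, the exponent is less than $1$. We can then arrange that $\mathcal I(T_j)\ge T_j^{c_0}$, for a constant $c_0>0$ depending only on $\alpha$. By (19), the second assertion holds with $k=6/c_0$. ∎
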